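\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Ln}{\ensuremath{\mathrm{L}^{\natural}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\hat{L}}

\begin{document}

\title{Online $\mathrm{L}^{\natural}$-Convex Minimization\\ without Convex Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online $\mathrm{L}^{\natural}$-Convex Minimization without Convex Extensions}
\institute{}
\maketitle

\begin{abstract}
In online \Ln-convex minimization, a player repeatedly picks a point of the
integer lattice and pays a cost given by a discrete convex function. The main
result of Yokoyama, Ito, Matsuoka, Kimura, and Yokoo is that, with full
information, an efficient algorithm attains the optimal regret
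$O(\hL N\sqrt{dT})$. Their proof glues Lov\'asz extensions together, constructs
maximal chains, and analyzes projected subgradient descent with rounding. We
give a short proof that stays on the lattice. Using only discrete midpoint
convexity and the finite minimax theorem, we show that follow-the-perturbed-leader
with Laplace noise has expected regret at most $\sqrt2\,\hL N\sqrt{dT}$ on every
bounded \Ln-convex set. This also closes a gap. We exhibit a domain on which the
subgradient bound used in the earlier proof fails and the earlier algorithm
loses a factor of order $d$.
\end{abstract}

\section{Introduction}
In online decision-making, a player commits to a decision in each round before
its cost is known, and tries to do nearly as well as the best fixed decision.
When the decisions are integer vectors, there are exponentially many of them, so
an efficient algorithm has to exploit some structure of the costs.

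For subsets of a ground set, Hazan and Kale~\cite{HK} showed that submodularity
is enough. Order quantities and staffing levels, however, take more than two
values. To cover such decisions, Yokoyama et al.~\cite{Y} introduced online
\Ln-convex minimization, in which the costs are lattice analogues of submodular
functions.

Their approach passes to a continuous problem, and most of the work lies in this
passage. One defines Lov\'asz extensions on distributive lattices and invokes the
convexity of the function obtained by gluing them. One then finds a
full-dimensional cell and a maximal chain at each iterate, bounds the subgradient
given by that chain, analyzes a projected step, and rounds back to the lattice.

In this paper we avoid the passage altogether. The player minimizes the past
costs plus a random linear function. The analysis rests on one fact: at a
\emph{lattice point}, a Lipschitz \Ln-convex function has \emph{some} short
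subgradient. A small shift of the noise therefore cancels the effect of a new
cost function. The subgradient is never computed.

\subsection{Contributions}
We work in the full information setting, with the notation of
Table~\ref{tab:notation}. The regret $R_T$ is defined in~\eqref{eq:regret}.

\begin{table}[htb]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
Symbol & Meaning\\
\midrule
$d$, $T$ & Number of coordinates, number of rounds\\
$\K\subseteq\mathbb{Z}^d$ & Nonempty bounded \Ln-convex set of decisions\\
$N$ & Largest side length of a box containing $\K$\\
$f_t:\K\to\R$ & \Ln-convex cost in round $t$\\
$F_t$ & $f_1+\dots+f_t$, with $F_0=0$\\
$\hL>0$ & Common $l_\infty$-Lipschitz constant of the costs\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We prove the main result of~\cite{Y}: on every bounded \Ln-convex set, a
polynomial-time randomized algorithm has expected regret $O(\hL N\sqrt{dT})$.
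Explicitly (Theorem~\ref{thm:main}),
\[
\E[R_T]\le\sqrt2\,\hL N\sqrt{dT}.
\]
The proof consists of two short lemmas and a telescoping sum. The only outside
result in the regret analysis is the finite minimax theorem.
\item We show that the algorithm of~\cite{Y} can have expected regret
$\frac d3\,\hL N\sqrt{dT}$ on a domain allowed there
(Proposition~\ref{prop:gap}). Thus the proof in~\cite{Y} does not cover all
\Ln-convex sets, whereas ours does.
\end{itemize}

Our statement differs from the wording of \cite[Theorem~1]{Y} in two ways. First,
that theorem names a specific algorithm. By Proposition~\ref{prop:gap} it is false
for that algorithm, whatever the constant. We therefore prove the result as it is
announced in \cite[Section~1.1]{Y}, with a different efficient algorithm. Second,
the constant printed there is $3/4$. This is an arithmetic slip: the last line of
the proof adds two terms, each equal to $\frac34\hL N\sqrt{dT}$, so the
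calculation yields $3/2$. Our constant $\sqrt2$ is smaller than $3/2$, and we do
not claim $3/4$.

Table~\ref{tab:compare} compares the two arguments. Our rounds take polynomial
time but cost more than those of~\cite{Y}. The bandit bound of~\cite{Y} is a
separate result, which we do not revisit.

\begin{table}[htb]
\caption{The two arguments for the full information setting}\label{tab:compare}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
 & Yokoyama et al.~\cite{Y} & This paper\\
\midrule
Convex extension, rounding & Needed & Not needed\\
Full-dimensional cells, chains & Needed & Not needed\\
Subgradient bound & Quoted, fails for some $\K$ & Proved for all $\K$\\
Work per round & Chain and projection & Offline minimization\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Follow-the-perturbed-leader is due to Hannan~\cite{Han} and to Kalai and
Vempala~\cite{KV}, who also compared shifted Laplace densities for linear costs.
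Hazan and Kale~\cite{HK} applied the method to submodular costs
$\{0,1\}^d\to[-M,M]$ and obtained regret $O(Md\sqrt T)$. Their optimal bound
$O(M\sqrt{dT})$ comes from subgradient descent (see also~\cite{JB}), and this is
the route that~\cite{Y} extends. Suggala and Netrapalli~\cite{SN} analyzed
perturbed leaders for arbitrary Lipschitz costs, with a larger power of $d$. We
use the expected perturbed minimum as a potential, as in Abernethy et
al.~\cite{ALST}.

Shifting the noise by a vector that depends on the output is an idea from
differential privacy. It underlies objective perturbation~\cite{CMS}. Its closest
form to our Lemma~\ref{lem:stable} is the shifting mechanism of Chandra et
al.~\cite[Theorem~12]{CDFZ}, which generalizes the private minimum cut algorithm
of Dalirrooyfard et al.~\cite{DMN}. Stability of this kind is turned into regret
bounds in~\cite{AJLMT}, and is used for smooth convex costs in~\cite{AKST,SK}.

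Lemma~\ref{lem:subgrad} is a close relative of Edmonds' min--max theorem for
submodular functions~\cite{Edm} and of the description of subdifferentials in
discrete convex analysis~\cite{Mur}. We prove it directly by the standard
technique of uncrossing (cf.~\cite{Lov}). Our contribution is the observation that
this lemma supplies the shift, and that the combination gives the optimal regret
on every domain.

\section{Preliminaries and Problem Statement}
This section fixes the model and proves the one property of \Ln-convex functions
on which the regret bound depends. Vectors are rounded coordinate by coordinate.

\begin{definition}[\Ln-convex sets and functions~\cite{FM}]
For $y,y'\in\mathbb{Z}^d$, call $u=\lceil(y+y')/2\rceil$ and
$v=\lfloor(y+y')/2\rfloor$ their rounded midpoints. A set
$\K\subseteq\mathbb{Z}^d$ is \Ln-convex if $u,v\in\K$ whenever $y,y'\in\K$. A
function $f:\K\to\R$ on such a set is \Ln-convex if
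\begin{equation}\label{eq:mid}
f(u)+f(v)\le f(y)+f(y')\qquad(y,y'\in\K).
\end{equation}
\end{definition}

Note that $u+v=y+y'$ and $u-v\in\{0,1\}^d$. We call $f$ \emph{$\hL$-Lipschitz} if
$|f(y)-f(y')|\le\hL\|y-y'\|_\infty$ for all $y,y'\in\K$. In that case
$\max f-\min f\le\hL N$.

\subsection{Online \Ln-Convex Minimization}
In round $t=1,\dots,T$, the player picks $z_t\in\K$, pays $f_t(z_t)$, and may from
then on evaluate $f_t$ anywhere. Each $f_t$ is \Ln-convex and $\hL$-Lipschitz. It
may depend on earlier rounds, but not on the player's randomness in round $t$.
The regret is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^Tf_t(z_t)-\min_{z\in\K}F_T(z).
\end{equation}

\subsection{Subgradients at Lattice Points}
We use von Neumann's minimax theorem~\cite{vN} in the following form: if $P$ and
$Q$ are nonempty polytopes and $\varphi:P\times Q\to\R$ is affine in each
argument, then $\max_P\min_Q\varphi=\min_Q\max_P\varphi$.

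\begin{lemma}\label{lem:subgrad}
Let $f:\K\to\R$ be \Ln-convex and $\hL$-Lipschitz. For every $z\in\K$ there is
$g\in\R^d$ with $\|g\|_1\le2\hL$ such that $z$ minimizes $f(y)-g^\top y$ over
$y\in\K$.
\end{lemma}
\begin{proof}
By translation, assume that $z=0$ and $f(0)=0$. The minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_{\|g\|_1\le2\hL}\ \min_{y\in\K}\bigl(f(y)-g^\top y\bigr)
=\min_Y\bigl(\E[f(Y)]+2\hL\,\|\E[Y]\|_\infty\bigr),
\end{equation}
where the last minimum is over all distributions of a random point $Y\in\K$. We
must show that this value is nonnegative.

Give every vector an extra coordinate $y_0=0$. From the compact set of minimizers
on the right of~\eqref{eq:minimax}, choose one that minimizes
$\sum_{i,j=0}^d\E[(Y_i-Y_j)^2]$. We claim that no difference $Y_i-Y_j$ takes both
a positive and a negative value.

Suppose that one does, at points $y$ and $y'$ of the support. Move the same small
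mass from $y$ to $u$ and from $y'$ to $v$, where $u,v$ are their rounded
midpoints. This preserves $\E[Y]$ and, by~\eqref{eq:mid}, does not increase
$\E[f(Y)]$, so we still have a minimizer. For any difference $\ell$ of two
coordinates, the integers $\ell(u),\ell(v)$ have the same sum as
$\ell(y),\ell(y')$ and differ by at most one. Hence
$\ell(u)^2+\ell(v)^2\le\ell(y)^2+\ell(y')^2$, with strict inequality for the
difference that changes sign. This contradicts the choice of $Y$.

By the claim, $\E[Y_i]\ge\E[Y_j]$ implies $Y_i\ge Y_j$ almost surely. Let
$i,j\in\{0,\dots,d\}$ be coordinates of largest and smallest mean, respectively.
Then every coordinate of $Y$, including $Y_0=0$, lies in $[Y_j,Y_i]$. Thus
$\|Y\|_\infty\le Y_i-Y_j$, and
\[
\E[f(Y)]\ge-\hL\,\E[\|Y\|_\infty]\ge-\hL\,\E[Y_i-Y_j]\ge-2\hL\,\|\E[Y]\|_\infty,
\]
as required.\qed
\end{proof}

\section{Upper Bound on Regret}
In this section we describe the algorithm and prove the main theorem. For
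$\eta>0$, let $\xi\in\R^d$ be a random vector with the Laplace density
\[
\rho(x)=(\eta/2)^d\,e^{-\eta\|x\|_1}.
\]
Its coordinates are independent, $\E[\xi]=0$, and $\E[\|\xi\|_1]=d/\eta$.
Algorithm~\ref{alg:ftpl} perturbs the cumulative cost by a fresh copy of $\xi$ in
each round.

\begin{algorithm}[htb]
\caption{\Ln-convex Follow-the-Perturbed-Leader}\label{alg:ftpl}
\begin{algorithmic}[1]
\Require parameter $\eta>0$.
\For{$t=1$ to $T$}
\State Draw $\xi_t$ with density $\rho$, independently of the past.
\State Play a minimizer $z_t$ of $F_{t-1}(z)-\xi_t^\top z$ over $z\in\K$.
\State Receive $f_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The objective in line~3 is \Ln-convex, because~\eqref{eq:mid} is preserved by sums
and holds with equality for linear functions. Suppose, as in~\cite{Y}, that $\K$
is given by its linear inequalities. Then an \Ln-convex function on $\K$ can be
minimized with a number of evaluations and arithmetic operations polynomial in $d$
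and $\log(N+1)$ \cite[Section~10.3]{Mur}. One evaluation of $F_{t-1}$ takes $t-1$
evaluations of costs, so the whole algorithm is polynomial in $d$, $\log(N+1)$,
and $T$. The regret analysis does not depend on how the minimizer is found.

For any $F:\K\to\R$, define the random variable
\[
m(F)=\min_{y\in\K}\bigl(F(y)-\xi^\top y\bigr),
\]
and let $Z(F)$ be the minimizer, with ties broken in a fixed order. Ties have
probability zero, since they confine $\xi$ to finitely many hyperplanes. We write
$\E_\xi$ for the expectation over $\xi$ alone. The next lemma says that adding a
cost to $F$ can lower its expected value at the minimizer only slightly.

\begin{lemma}\label{lem:stable}
Let $F:\K\to\R$ be arbitrary, let $f:\K\to\R$ be \Ln-convex and $\hL$-Lipschitz,
and let $s\ge0$. Then
\[
\E_\xi[f(Z(F+sf))]\ge\E_\xi[f(Z(F))]-2s\eta\hL^2N.
\]
\end{lemma}
\begin{proof}
Fix $z\in\K$ and take $g$ from Lemma~\ref{lem:subgrad}. Let $A$ be the set of
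$x\in\R^d$ for which $z$ minimizes $F(y)-x^\top y$. Since $z$ also minimizes
$s(f(y)-g^\top y)$, it minimizes the sum $(F+sf)(y)-(x+sg)^\top y$ for every
$x\in A$. Moreover,
$\rho(x+sg)\ge e^{-s\eta\|g\|_1}\rho(x)\ge(1-2s\eta\hL)\rho(x)$. Therefore
\begin{equation}\label{eq:shift}
\Pr[Z(F+sf)=z]\ge\int_A\rho(x+sg)\,dx\ge(1-2s\eta\hL)\Pr[Z(F)=z].
\end{equation}
Adding a constant to $f$ does not affect the statement, so assume that
$0\le f\le\hL N$. Multiplying~\eqref{eq:shift} by $f(z)$ and summing over $z$
proves the lemma.\qed
\end{proof}

The main theorem follows by adding each cost function gradually.

\begin{theorem}\label{thm:main}
On every bounded \Ln-convex set $\K$, Algorithm~\ref{alg:ftpl} with
$\eta=\sqrt{d/(2\hL^2T)}$ satisfies
$\E[R_T]\le\sqrt2\,\hL N\sqrt{dT}$.
\end{theorem}
\begin{proof}
First fix $f_1,\dots,f_T$. For each value of $\xi$, the function
$s\mapsto m(F_{t-1}+sf_t)$ is a minimum of finitely many affine functions, and its
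slope is $f_t(Z(F_{t-1}+sf_t))$ for all but finitely many $s$. By
Lemma~\ref{lem:stable},
\begin{align}
\E_\xi[m(F_t)-m(F_{t-1})]
&=\int_0^1\E_\xi[f_t(Z(F_{t-1}+sf_t))]\,ds\notag\\
&\ge\E_\xi[f_t(Z(F_{t-1}))]-\eta\hL^2N.\label{eq:step}
\end{align}
Let $c$ be the center of the box containing $\K$. Since $\E[\xi]=0$,
\[
\E_\xi[m(F_T)]\le\min_{z\in\K}F_T(z),\qquad
-\E_\xi[m(F_0)]=\E_\xi\Bigl[\max_{z\in\K}\xi^\top(z-c)\Bigr]\le\frac{Nd}{2\eta}.
\]
Summing~\eqref{eq:step} over $t$ thus gives
\begin{equation}\label{eq:final}
\sum_{t=1}^T\E_\xi[f_t(Z(F_{t-1}))]-\min_{z\in\K}F_T(z)
\le\frac{Nd}{2\eta}+\eta\hL^2NT=\sqrt2\,\hL N\sqrt{dT}.
\end{equation}
This holds for every sequence of costs, and hence for the one that arises in play.
As $\xi_t$ is independent of $f_1,\dots,f_t$, the $t$-th summand equals
$\E[f_t(z_t)\mid f_1,\dots,f_t]$. Taking the expectation of~\eqref{eq:final}
completes the proof.\qed
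\end{proof}

\section{Lower Bound on Regret}
The proof of the upper bound is now complete. This section shows that its order is
optimal and explains why we changed the algorithm.

\subsection{Arbitrary Algorithms}
For completeness we recall the random sign argument of~\cite{HK} and
\cite[Theorem~3]{Y}.

\begin{theorem}[\cite{HK,Y}]
Let $\K=\{0,\dots,N\}^d$ and $T\ge d$. For every algorithm, some sequence of
$\hL$-Lipschitz linear costs forces $\E[R_T]\ge\frac14\hL N\sqrt{dT}$.
\end{theorem}
\begin{proof}
Assign $k=\lfloor T/d\rfloor\ge T/(2d)$ rounds to each coordinate. In a round
assigned to $i$, let $f_t(y)=\sigma_t\hL y_i$, where the $\sigma_t$ are
independent uniform signs. In the remaining rounds let $f_t=0$. The player's
expected cost is zero. If $X_i$ is the sum of the signs assigned to $i$, then
$\min F_T=\hL N\sum_i\min\{X_i,0\}$. By symmetry,
$\E[R_T]=\frac12\hL N\sum_i\E[|X_i|]$. Khintchine's inequality
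$\E[|X_i|]\ge\sqrt{k/2}$ (see~\cite{CL}) now gives the bound on average over the
signs, and hence for some choice of them.\qed
\end{proof}

\subsection{Subgradient Descent}
Algorithm~2 of~\cite{Y} starts at an arbitrary point $x_1$ of the convex hull
$\overline{\K}$. In round $t$ it plays a random rounding of $x_t$ with mean $x_t$.
It then obtains $x_{t+1}$ by projecting $x_t-\alpha g_t$ onto $\overline{\K}$,
where $g_t$ is a subgradient at $x_t$ of the convex extension of $f_t$. The step
size prescribed in \cite[Theorem~1]{Y} is $\alpha=\frac{2N}{3\hL}\sqrt{d/T}$.

The analysis uses the bound $\|g_t\|_1\le\frac32\hL$ of \cite[Lemma~6]{Y}, quoted
from~\cite{ZZL}. A bound of order $\hL$ does hold on boxes (cf.~\cite{HK,JB}). It
fails on general \Ln-convex sets, and so does the regret bound.

\begin{proposition}\label{prop:gap}
Let $T\ge2d(d+1)^2$ be even. There are a full-dimensional \Ln-convex set, linear
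costs with $N=\hL=1$, and an initial point for which this algorithm has
$\|g_t\|_1=d$ in every round and $\E[R_T]=\frac d3\sqrt{dT}$.
\end{proposition}
\begin{proof}
Let $\K=\{y\in\{0,1\}^d\mid y_1\ge\dots\ge y_d\}$. Any two of its points are their
own rounded midpoints, so $\K$ is \Ln-convex. Its convex hull is the simplex
$1\ge y_1\ge\dots\ge y_d\ge0$. Put $a=(1,-1,1,-1,\dots)\in\R^d$ and
$f_t(y)=(-1)^ta^\top y$. Since $a^\top y\in\{0,1\}$ on $\K$, each $f_t$ is
$1$-Lipschitz. Its convex extension is the same linear function, whose only
subgradient at an interior point is $(-1)^ta$.

Start at the barycenter $x_1=(d,d-1,\dots,1)/(d+1)$. The condition on $T$ gives
$2\alpha<1/(d+1)$, so $x_1+\alpha a$ is also interior. The iterates therefore
alternate between $x_1$ and $x_1+\alpha a$, and each pair of rounds has expected
cost $-a^\top x_1+a^\top(x_1+\alpha a)=\alpha d$. As $F_T=0$, we get
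$\E[R_T]=\alpha dT/2=\frac d3\sqrt{dT}$.\qed
\end{proof}

In this example every subgradient at an interior point has $l_1$-norm $d$, while
Lemma~\ref{lem:subgrad} provides one of norm at most $2$ at every lattice point.
This is why it helps to stay on the lattice.

\section{Applications}
Theorem~\ref{thm:main} applies to online submodular minimization under precedence
constraints. Here $\K\subseteq\{0,1\}^d$ is a distributive lattice and the costs
$f_t:\K\to[-M,M]$ are submodular. The rounded midpoints of two binary vectors are
their join and meet, so the hypotheses hold with $N=1$ and $\hL=2M$. One
submodular minimization per round therefore gives
$\E[R_T]\le2\sqrt2\,M\sqrt{dT}$, whatever the constraints.

Similarly, the costs in the spare parts model of \cite[Section~5.1]{Y} remain
\Ln-convex when the order quantities are coupled by constraints
$z_i-z_j\le\gamma_{ij}$ with integer $\gamma_{ij}$. Theorem~\ref{thm:main} gives
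the same regret bound with these constraints as without them.

\section{Conclusions}
We proved the optimal $O(\hL N\sqrt{dT})$ regret bound for online \Ln-convex
minimization with full information, on every bounded \Ln-convex set and with a
polynomial-time algorithm. Discrete convexity enters the regret analysis through a
single uncrossing step, which yields a short subgradient at each lattice point.
The remaining steps are a shift of the Laplace density and a telescoping sum.

\end{document}
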